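# Validity and optimality of a bootstrap goodness-of-fit test with very few replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bootstrap goodness-of-fit test ranks a functional of an empirical process among $N$ simulated replicates, and hence requires $N\ge 1/\alpha-1$ at level $\alpha$. Suppose that the process and its replicates converge jointly to independent copies of a centered Gaussian process, as they do in regular parametric and copula models. It is shown that rotating them together gives an asymptotically uniform $P$-value for every $N\ge1$, every unknown covariance and every continuous functional with an atomless limit law. The limiting local power, in which the sample size tends to infinity first, is then compared with that of the bootstrap with infinitely many replicates, for $\alpha\le1/10$. For even convex functionals, $N\gg\log^2(1/\alpha)$ replicates recover that power against every shift, up to a vanishing relative change of level. When power is averaged over a prior whose likelihood ratio increases with the functional, the test is the most powerful exact test based on $N$ replicates, and its worst-case loss has exact order $\min\{1,\log^{3/2}(1/\alpha)/N\}$. As $\alpha\to0$, this worst-case loss agrees with that of Student's test in dimension one. No valid procedure that learns the covariance only from the replicates does asymptotically better in the worst case.

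*MSC:* 62F40; 62G10; 62C20; 60G15

*Keywords:* Copula; Goodness-of-fit test; Hypercontractivity; Monte Carlo test; Parametric bootstrap; Rotation test

## 1. Introduction

Consider a random sample of size $n$ from a distribution $P$, and the hypothesis $H_0$ that $P$, or a feature of $P$ such as its copula, lies in a family indexed by $\theta\in\mathcal O\subset\mathbb R^p$. Many tests of $H_0$ start from a function $A$ attached to $P$. This function is estimated nonparametrically by $A_n$, and under $H_0$ by $A_{\theta_n}$. The hypothesis is rejected for large values of a functional $S_n=\phi(\mathbb G_n)$ of

$$\mathbb G_n=n^{1/2}(A_n-A_{\theta_n}).$$

To calibrate $S_n$, the parametric bootstrap of Stute et al. [24] draws $N$ samples from the fitted model and refits the model to each of them. This produces replicates $\mathbb G^*_{n,1},\dots,\mathbb G^*_{n,N}$. Genest and Rémillard [8] justified the method in semiparametric models by showing that the process and its replicate converge to independent copies of one Gaussian process. They also introduced a two-level version, in which each replicate requires a simulation of its own.

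The test then ranks $S_n$ among $N+1$ numbers. Under $H_0$, it comes first with limiting probability $1/(N+1)$. At least $1/\alpha-1$ refits are thus needed to work at level $\alpha$. The ranking, however, uses only the exchangeability of the limits. The present paper determines what is gained by using their normality as well.

### 1.1. *The rotation bootstrap*

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^{N+1}$. For a point $a=(a_0,\dots,a_N)$ of the sphere and functions $x=(x_0,\dots,x_N)$, put

$$x(a)=\sum_{k=0}^N a_kx_k,\qquad p_N(x)=\sigma\big[a:\ \phi\{x(a)\}\ge\phi(x_0)\big].\tag{1}$$

The procedure is as follows.

(a) Choose any $N\ge1$ and generate $\mathbb G^*_{n,1},\dots,\mathbb G^*_{n,N}$ in the usual way.

(b) Compute $p_{n,N}=p_N(\mathbb G_n,\mathbb G^*_{n,1},\dots,\mathbb G^*_{n,N})$.

(c) Reject $H_0$ if $p_{n,N}\le\alpha$.

Step (b) requires no further sampling from the model and no refitting. For a Cramér–von Mises statistic $\phi(x)=\|x\|^2=\int x^2\,d\nu$ and a single replicate $\mathbb G_n^*$, it reduces to

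$$p_{n,1}=\frac12-\frac1\pi\arctan\frac{\|\mathbb G_n\|^2-\|\mathbb G_n^*\|^2}{2|\langle\mathbb G_n,\mathbb G_n^*\rangle|}.\tag{2}$$

### 1.2. *Motivation and earlier work*

The number of replicates needed by ranking procedures is studied by Hall [10], Jöckel [15] and Davidson and MacKinnon [4]. For copulas, the cost of refitting led Kojadinovic et al. [17] to a multiplier method, which requires influence functions and estimated derivatives.

The closest work is the cheap bootstrap of Lam [18], refined in [12]. For a real parameter, it combines the estimate and $N\ge1$ replicates into a Student statistic. He and Lam [11] prove its optimality among homogeneous unbiased intervals. Its multivariate form relies on Hotelling's statistic, so $N$ must be at least the dimension. This excludes empirical processes, whose unknown covariance has infinite rank.

Formula (1) is a rotation test. Such tests are classical for Gaussian linear models; see Langsrud [19], and Dobriban [5] for consistency results. Their exactness under rotation invariance is not new. The contribution here is their use on bootstrap processes and, mainly, a sharp theory of their power which is free of the dimension and of the covariance. In dimension one, the corresponding question is the deficiency of Student's test, treated by Hodges and Lehmann [13].

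### 1.3. *Objective and outline*

Section 2 shows that one replicate is enough for validity, under joint convergence to independent Gaussian limits. Section 3 bounds the loss of limiting power for even convex functionals, which include the Kolmogorov–Smirnov and Cramér–von Mises statistics.

Section 4 contains the main result. It concerns the priors against which the ideal test based on $\phi$ is optimal. To recover the ideal average power uniformly over such problems, it is necessary and sufficient that

$$N/\log^{3/2}(1/\alpha)\to\infty.$$

Necessity holds for every valid procedure that learns the covariance only from the replicates. The exact limit of the worst-case loss as $\alpha\to0$ is also found. Applications are given in Section 5, and the proofs are in the appendices.

Throughout, $n\to\infty$ first, with $N$ and $\alpha$ fixed. Statements in which $N$ or $\alpha$ varies refer to the resulting limiting power functions.

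## 2. Validity of the rotation bootstrap

The processes take values in a normed space $\mathcal D$, and weak convergence is understood as in [25]. Let $\gamma$ be a centered Gaussian measure on a separable Banach subspace $E$ of $\mathcal D$, with Cameron–Martin space $H$. Let $X_0,\dots,X_N$ be independent with law $\gamma$, and for $\mu\in E$ write

$$X=(X_0,\dots,X_N),\qquad X^\mu=(X_0+\mu,X_1,\dots,X_N).$$

***Condition I.*** *As $n\to\infty$, $(\mathbb G_n,\mathbb G^*_{n,1},\dots,\mathbb G^*_{n,N})\rightsquigarrow X^\mu$.*

***Condition II.*** *The functional $\phi$ is Borel, and the law of $\phi(X_0)$ has no atoms.*

The null hypothesis corresponds to $\mu=0$, and the usual contiguous alternatives to $\mu\in H$. A continuous seminorm satisfies Condition II unless $\phi(X_0)=0$ almost surely.

**Theorem 1.** *Fix $N\ge1$. In* (a) *and* (b), *assume that $\phi$ is continuous on $\mathcal D$ and that Conditions* I *and* II *hold.*

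(a) *If $\mu=0$, then $p_{n,N}$ converges in law to the uniform distribution on $(0,1)$.*

(b) *If $\mu\in H$, then $\Pr(p_{n,N}\le\alpha)\to\Pr\{p_N(X^\mu)\le\alpha\}$ for every $\alpha$.*

(c) *If $\phi$ is any seminorm and $\phi(x_0)>0$, then*

$$p_N(x)\le K_N\Big\{\sum_{k=1}^N\phi(x_k)^2\big/\phi(x_0)^2\Big\}^{N/2},$$

*where $K_N$ depends only on $N$. The test is therefore consistent whenever $\phi(\mathbb G_n)\to\infty$ in probability and the $\phi(\mathbb G^*_{n,k})$ are bounded in probability.*

Replacing $\phi$ by a strictly increasing function of $\phi$ does not change $p_N$. Part (c) thus covers Cramér–von Mises statistics too.

***Remark 1.*** The integral in (1) can be approximated with $M$ independent directions. If $J$ of them satisfy the inequality in (1), then $J$ is conditionally binomial. Under (a), $(J+1)/(M+1)$ is therefore asymptotically uniform on $\{1/(M+1),\dots,1\}$.

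## 3. Power against arbitrary shifts

With infinitely many replicates, the ordinary bootstrap has limiting $P$-value

$$p_\infty(x)=\gamma\{y:\ \phi(y)\ge\phi(x_0)\}.$$

The corresponding test is called *ideal*. For $N\in\{1,2,\dots,\infty\}$, the limiting power is

$$\beta_N(\alpha)=\Pr\{p_N(X^\mu)\le\alpha\}.$$

From now on, Condition II is assumed and $0<\alpha\le1/10$. The standard normal distribution function is $\Phi=1-\bar\Phi$, and

$$L=\log(1/\alpha),\qquad z=\bar\Phi^{-1}(\alpha).$$

The letter $K$ denotes universal constants.

**Theorem 2.** *Let $\phi$ be continuous, convex and even. For all $\mu\in E$, $N\ge1$ and $\varepsilon\in(0,1]$,*

$$\Pr\big\{p_\infty(X^\mu)\le\alpha,\ p_N(X^\mu)\ge(1+\varepsilon)\alpha\big\}\le K\,\frac{\log^2(N/\alpha)}{\varepsilon^2N}.$$

*In particular, the right-hand side bounds $\beta_\infty(\alpha)-\beta_N\{(1+\varepsilon)\alpha\}$.*

For Cramér–von Mises statistics, the change of level can be removed.

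**Corollary 1.** *If $\phi$ is a continuous nonnegative quadratic form, then for all $\mu\in E$ and $N\ge1$,*

$$\beta_\infty(\alpha)-\beta_N(\alpha)\le K\{\log^2(N/\alpha)/N\}^{1/5}.$$

## 4. The optimal number of replicates

No omnibus test is best against every shift, so optimality is stated in terms of average power. In this section $\mu$ is drawn from a prior $\pi$ on $H$, independently of $X$, and $\beta_N$ denotes the averaged power. The law of $X_0+\mu$ then has a positive density $f$ with respect to $\gamma$.

***Definition 1.*** *The prior $\pi$ is matched to $\phi$ if $f$ is, $\gamma$-almost everywhere, a nondecreasing function of $\phi$.*

By the Neyman–Pearson lemma, $\beta_\infty$ is then the largest average power available to a statistician who knows $\gamma$.

***Example 1.*** Every prior for which $f(X_0)$ has no atoms is matched to its own likelihood ratio $\phi=f$.

***Example 2.*** A Cramér–von Mises statistic has matched priors for every $\gamma$. Write $\phi(X_0)=\sum\lambda_i\zeta_i^2$, where the linear functionals $\zeta_i$ are independent standard normal and $\lambda_1=\max\lambda_i$. For $0<\tau<1/\lambda_1$, shift the $\zeta_i$ by independent centered normal variables with the summable variances $\tau\lambda_i/(1-\tau\lambda_i)$. Then $f$ is proportional to $\exp(\tau\phi/2)$.

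**Theorem 3.** *Let $\pi$ be matched to $\phi$ and let $N\ge1$. Suppose that a test $\psi:E^{N+1}\to[0,1]$ has null rejection probability exactly $\alpha$ whenever $\gamma$ is replaced by an equivalent centered Gaussian measure. Then $\mathrm E\psi(X^\mu)\le\beta_N(\alpha)$.*

In particular, against matched priors the rotation test is at least as powerful as the ordinary bootstrap test with the same replicates, when $\alpha(N+1)$ is an integer.

To measure the cost of a finite $N$, define

$$\Delta(N,\alpha)=\sup\{\beta_\infty(\alpha)-\beta_N(\alpha)\}.$$

The supremum is over all $E$, $\gamma$ and $\phi$ satisfying Condition II, and all matched priors.

For comparison, take the simplest problem, in which $E=\mathbb R$ and $\gamma=\mathcal N(0,1)$, and define

$$\delta(N,\alpha)=\sup_{\mu>0}\ \inf_\psi\ \{\Phi(\mu-z)-\mathrm E\psi(X^\mu)\}.$$

Here $\psi$ ranges over all tests whose rejection probability under $\mathcal N(0,v)^{\otimes(N+1)}$ is at most $\alpha$ for every $v>0$. These tests may be conservative and may depend on $\mu$. Student's test is the rotation test for $\phi(x)=x$, so its largest loss over $\mu>0$ lies between $\delta$ and $\Delta$.

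**Theorem 4.** (a) *For all $N\ge1$ and $\alpha\le1/10$,*

$$K^{-1}\min(1,L^{3/2}/N)\le\delta(N,\alpha)\le\Delta(N,\alpha)\le K\min(1,L^{3/2}/N).$$

(b) *As $\alpha\to0$, uniformly in $N\ge1$, both $\delta(N,\alpha)$ and $\Delta(N,\alpha)$ equal*

$$2\Phi\Big(\frac{z^3}{8N}\Big)-1+o(1).$$

In this minimax sense, an entirely unknown covariance operator costs asymptotically no more than one unknown variance. For $\alpha=10^{-6}$ and $N=200$, the leading term in (b) is about $0.05$. Ranking needs about a million replicates to operate at that level.

***Remark 2.*** The problem defining $\delta$ occurs exactly in a parametric bootstrap. Under $H_0$, let the observations be pairs of independent $\mathcal N(\theta,v/2)$ variables. Let $\theta_n$ and $A_n$ be the two sample means, and let $A_\theta=\theta$. If the second mean is shifted by $\mu n^{-1/2}$, the process and its replicates have the law of $X^\mu$, with $\gamma=\mathcal N(0,v)$, for every $n$. The lower bounds concern procedures that see only these outputs. They do not restrict methods that use analytic knowledge of the covariance.

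The upper bound in Theorem 4(b) rests on the next result, which remains informative when $N$ is only of order $L$. Put

$$L^*=\frac N2\big(e^{2L/N}-1\big).$$

Then $(1+2L^*/N)^{-N/2}=\alpha$, so $(2L^*)^{1/2}$ is the large deviation approximation to Student's critical value.

**Proposition 1.** *Let $\alpha\to0$ with $L=O(N)$ and $N=o(L^2)$. Fix $\varepsilon>0$ and set $\alpha'=\exp\{-L^*-\varepsilon(L^*-L)\}$. Uniformly over the problems defining $\Delta$,*

$$\beta_N(\alpha)\ge\{1-o(1)\}\beta_\infty(\alpha').$$

## 5. Examples of application

### 5.1. *The one- and two-level parametric bootstraps*

Suppose that the simulated model is locally asymptotically normal at $\theta_0$, with central sequence $\mathbb W_n$. Suppose also that $\theta\mapsto A_\theta$ has Fréchet derivative $\dot A$ at $\theta_0$ in the supremum norm. The regularity assumption of [8] is that

$$\big(n^{1/2}(A_n-A_{\theta_0}),\ n^{1/2}(\theta_n-\theta_0),\ \mathbb W_n\big)\rightsquigarrow(\mathbb A,\Theta,\mathbb W),$$

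where the limit is centered Gaussian, $\mathrm E(\mathbb A\mathbb W^\top)=\dot A$ and $\mathrm E(\Theta\mathbb W^\top)=I$. Assume further that $\mathbb A$ has continuous paths on its compact index set.

In the two-level bootstrap, $A_{\theta_n}$ is replaced by an estimate computed from an auxiliary sample drawn at $\theta_n$, of size proportional to $n$. The corresponding assumptions are then made on the auxiliary model and estimate too.

**Proposition 2.** *Under these assumptions, both bootstraps satisfy Condition* I *with $\mu=0$ for every $N$. They satisfy it with some $\mu\in H$ under contiguous alternatives whose log-likelihood ratios are, under $H_0$, asymptotically Gaussian jointly with $\mathbb G_n$.*

### 5.2. *Goodness-of-fit tests for copulas*

Let $A_n=C_n$ be the empirical copula of the pseudo-observations $\hat U_1,\dots,\hat U_n$. The assumptions above are verified in [8] for broad classes of rank-based estimators. The convergence of $C_n$ also requires continuity of the first partial derivatives of the copula, in the sense of Segers [23]. For the statistic $\int\mathbb G_n^2\,dC_n$, the procedure is as follows.

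1. Put $x_0=\mathbb G_n$ and generate $x_k=\mathbb G^*_{n,k}$ for $k=1,\dots,N$.
2. Form the matrix $\Gamma$ with entries $\Gamma_{jk}=n^{-1}\sum_i x_j(\hat U_i)x_k(\hat U_i)$, and find its eigenvalues $\lambda_0,\dots,\lambda_N$.
3. For independent standard normal $\zeta_0,\dots,\zeta_N$, report

$$p_{n,N}=\Pr\Big\{\sum_{k=0}^N(\lambda_k-\Gamma_{00})\zeta_k^2\ge0\ \Big|\ \Gamma\Big\}.$$

The random weight $dC_n$ causes no difficulty. Indeed, $\Gamma$ converges in law to the Gram matrix of the limiting processes in $L^2(C_{\theta_0})$, and the proof of Theorem 1 applies to $p_{n,N}$ as a function of $\Gamma$.

For $N=1$ and $a=(\cos\omega,\sin\omega)$, the inequality in (1) reads $2\Gamma_{01}\cot\omega\ge\Gamma_{00}-\Gamma_{11}$. Since $\cot\omega$ is standard Cauchy, this gives (2).

### 5.3. *Confidence bands*

Condition I with $\mu=0$ also holds for Efron's bootstrap of Hadamard differentiable functionals of a Donsker empirical process; see [25, Section 3.9] and [2]. Take $\phi$ to be the supremum norm and assume a nonzero limit. By Theorem 1(a), the set of functions $A$ for which

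$$p_N\big(n^{1/2}(A_n-A),\mathbb G^*_{n,1},\dots,\mathbb G^*_{n,N}\big)>\alpha$$

has limiting coverage $1-\alpha$. By Theorem 1(c), it lies in a band of width $O_P(n^{-1/2})$, even when $N=1$.

## 6. Conclusion

When a process and its replicates have independent Gaussian limits, one replicate gives an asymptotically exact test at every level, under the conditions of Theorem 1. Against matched priors, the threshold for full power is $\log^{3/2}(1/\alpha)$ replicates. For even convex functionals and arbitrary shifts, Theorem 2 gives the sufficient order $\log^2(1/\alpha)$, which is not claimed to be optimal.

The results count replicates, not evaluations of $\phi$. They also do not say how large $n$ must be for the Gaussian approximation to be accurate at a given small level.

## Appendix A. Auxiliary results

Write $u\lesssim v$ for $u\le Kv$. Note that $L\asymp z^2$. The normal hazard rate $\lambda=\Phi'/\bar\Phi$ is increasing, satisfies $\lambda(y)\asymp1+y$ for $y\ge0$, and is equivalent to $y$ at infinity.

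Let $\rho$ be the inner product of two independent points with law $\sigma$. It has the same law as $a_0$, with density proportional to $(1-r^2)^{(N-2)/2}$. Its odd moments vanish, $\mathrm E\rho^{2i}\le(2i-1)!!\,N^{-i}$, and

$$\mathrm Ee^{t|\rho|}\le2e^{t^2/(2N)},\qquad \mathrm E(1-\rho^2)^{-(N-1)/2}\le2N^{1/2}.\tag{A.1}$$

The following known facts are used.

(F1) There is a finite or infinite sequence $\xi_1,\xi_2,\dots$ of continuous linear functionals that are independent standard normal under $\gamma$ and generate the Borel sets up to null sets [1].

(F2) Let $\mathbf 1_B=\sum_{j\ge0}I_j(B)$ be the Wiener chaos expansion in $L^2(\gamma)$. If $u$ and $u'$ lie in the $j$th chaos, then $\mathrm E[u\{X(a)\}u'\{X(b)\}]=\langle a,b\rangle^j\langle u,u'\rangle$. Terms of different orders are uncorrelated. Nelson's hypercontractive inequality gives

$$\sum_jr^j\|I_j(B)\|^2\le\gamma(B)^{2/(1+r)},\qquad 0\le r\le1.$$

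A variable $U$ in the second chaos satisfies $\|U\|_4\le3\|U\|_2$ and $\Pr(|U|>t\|U\|_2)\le Ke^{-t/K}$. See [14].

(F3) Ehrhard's inequality [1,6] states that if $B_0,B_1$ are convex Borel sets of positive measure and a Borel set $B$ contains $(1-s)B_0+sB_1$, then

$$\Phi^{-1}\{\gamma(B)\}\ge(1-s)\Phi^{-1}\{\gamma(B_0)\}+s\Phi^{-1}\{\gamma(B_1)\},\qquad 0\le s\le1.$$

Hence the quantile of order $\Phi(y)$ of a continuous convex function of $X_0$ is convex in $y$.

(F4) If $Q$ is a polynomial of degree at most two in Gaussian variables, with standard deviation $s>0$, then $\Pr(|Q-t|\le\eta s)\le K\eta^{1/2}$ for all $t$ and all $\eta>0$ [3]. This extends to $L^2$ limits of such polynomials.

**Lemma 1.** *If $\gamma(B)\le b$ and $\ell\ge\max\{1,\log(1/b)\}$, then for $i\ge0$ and $0\le r\le1$,*

$$\|I_i(B)\|^2\le e^2\ell^ib^2,\qquad\sum_{j\ge i}r^j\|I_j(B)\|^2\le e^2(\ell r)^ie^{2\ell r}b^2.$$

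**Proof.** By (F2), the full series is at most $b^2e^{2\ell r}$. This settles the second claim for $r\ge1/\ell$. The remaining assertions follow by comparing termwise with the series at $r=1/\ell$. □

The next two lemmas describe how well a set is sampled by the random sphere $\{X(a)\}$. Hypercontractivity was used for a related sampling problem by Klartag and Regev [16]. For a Borel set with $\gamma(B)=e^{-\ell}$, put

$$\hat\gamma(B)=\sigma\{a:\ X(a)\in B\},\qquad R=\hat\gamma(B)/\gamma(B).$$

Each $X(a)$ has law $\gamma$, so $\mathrm ER=1$.

**Lemma 2.** *Let $\ell\ge1$ and $v=\ell^2/N$.*

(a) *For $0\le\ell'\le\ell$, $\mathrm ER^2\le2\exp(\ell-\ell'+2\ell'^2/N)$.*

(b) *One has $\operatorname{var}R\lesssim ve^{4v}$. Moreover $R-1=U+U'$, with $\mathrm EU^4\lesssim v^2$ and $\mathrm EU'^2\lesssim v^2e^{4v}$.*

**Proof.** By (F2),

$$\mathrm ER^2\le e^\ell\,\mathrm E\exp\Big(-\ell\,\frac{1-|\rho|}{1+|\rho|}\Big)\le e^\ell\,\mathrm E\exp\{-\ell'(1-2|\rho|)\}.$$

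Part (a) now follows from (A.1).

For (b), take $U=e^\ell\int I_2(B)\{X(a)\}\,\sigma(da)$. It lies in the second chaos of $X$, and $\mathrm EU^2=e^{2\ell}\|I_2(B)\|^2\,\mathrm E\rho^2\lesssim v$. Thus $\mathrm EU^4\lesssim v^2$.

Since the odd moments of $\rho$ vanish, $\operatorname{var}R$ and $\mathrm EU'^2$ equal $e^{2\ell}\sum_{j\ge i}\|I_j(B)\|^2\,\mathrm E\rho^j$ for $i=2$ and $i=4$, respectively. By Lemma 1, the Cauchy–Schwarz inequality and (A.1), this is at most

$$e^2\,\mathrm E\{(\ell|\rho|)^ie^{2\ell|\rho|}\}\lesssim v^{i/2}e^{4v}.\qquad\square$$

The second moment does not give the constant in Theorem 4(b). The next lemma does. Its proof uses Föllmer's drift, whose role in Gaussian inequalities is developed in [7,20]. Define

$$g_N(\ell)=\ell-\frac N2\log\Big(1+\frac{2\ell}N\Big).$$

**Lemma 3.** *Along any sequence of $(E,\gamma,B,N)$ for which $\ell=O(N)$ and $\ell^2/N\to\infty$, one has, for every $\varepsilon>0$,*

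$$\mathrm E\big[R\,\mathbf 1\{\log R>(1+\varepsilon)g_N(\ell)\}\big]\to0.$$

**Proof.** The assumptions imply that $\ell,N\to\infty$ and $g_N(\ell)\asymp\ell^2/N$. By (F1), $B$ can be approximated in measure by sets depending on finitely many $\xi_i$. The corresponding ratios converge to $R$ in $L^1$. By Fatou's lemma, it suffices to treat the standard Gaussian measure on $\mathbb R^d$, with $d$ arbitrary.

*Change of measure.* Let $(\mathbb X_t)_{0\le t\le1}$ be a Brownian motion in the space of $(N+1)\times d$ matrices, with Euclidean norm $|\cdot|$. Let $a$ be independent of it, with law $\sigma$. Identify $X$ with $\mathbb X_1$, and let $(\mathcal F_t)$ be the filtration of $\mathbb X$ alone. Put

$$F(t,x)=e^\ell\,\gamma\{y:\ x+(1-t)^{1/2}y\in B\},$$

$$f_t=F(t,\mathbb X_t^\top a),\qquad R_t=\int F(t,\mathbb X_t^\top b)\,\sigma(db).$$

Let $\mathbb Q$ have density $f_1$. The expectation in the lemma equals $\mathbb Q\{\log R>(1+\varepsilon)g_N(\ell)\}$. Under $\mathbb Q$, the conditional density of $a$ given $\mathcal F_t$ is $b\mapsto F(t,\mathbb X_t^\top b)/R_t$.

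For $t<1$, define

$$u_t=\nabla\log F(t,\mathbb X_t^\top a),\qquad m_t=\mathrm E_{\mathbb Q}(au_t^\top\mid\mathcal F_t).$$

Itô's formula gives $df_t=f_t\langle au_t^\top,d\mathbb X_t\rangle$ and $dR_t=R_t\langle m_t,d\mathbb X_t\rangle$. By Girsanov's theorem, $W_t=\mathbb X_t-\int_0^tau_r^\top dr$ is a $\mathbb Q$-Brownian motion in the filtration enlarged by $a$. Consequently,

$$\log f_t=M_t+T_t,\qquad\log R_t=M_t'+T_t-J_t,\tag{A.2}$$

where

$$M_t=\int_0^t\langle au_r^\top,dW_r\rangle,\qquad M_t'=\int_0^t\langle m_r,dW_r\rangle,$$

$$T_t=\frac12\int_0^t|u_r|^2dr,\qquad J_t=\frac12\int_0^t|au_r^\top-m_r|^2dr.$$

*The martingale terms.* Since $\log f_t\le\ell$, localization gives $\mathrm E_{\mathbb Q}T_1\le\ell$. Jensen's inequality then gives $\mathrm E_{\mathbb Q}\int_0^1|m_t|^2dt\le2\ell$. As $t\to1$, one has $f_t\to e^\ell$ and $R_t\to R$, $\mathbb Q$-almost surely. With orders in probability taken under $\mathbb Q$, Doob's inequality yields

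$$T_1=\ell+O_P(\ell^{1/2}),\qquad D:=\ell^{1/2}+\sup_t|M_t-M_t'|=O_P(\ell^{1/2}).$$

Taking expectations in (A.2) and conditioning on $\mathcal F_t$ gives $2\mathrm E_{\mathbb Q}\log R=\mathrm E_{\mathbb Q}\int_0^1|m_t|^2dt$. By Jensen's inequality and Lemma 2(a),

$$\mathrm E_{\mathbb Q}M_1'^2=2\mathrm E_{\mathbb Q}\log R\le2\log\mathrm ER^2\le2\log2+4\ell^2/N.$$

Hence $M_1'=o_P(\ell^2/N)$.

*An angle estimate.* Put $k=N-1$ and $s_t=|m_t^\top a|/|m_t|$, with $s_t=0$ if $m_t=0$. For fixed nonzero $m_t$, the variable $s_t^2$ is a convex combination of squared coordinates of $a$ in an orthonormal basis. By convexity and (A.1), the $\sigma$-integral of $(1-s_t^2)^{-k/2}$ is at most $2N^{1/2}$. In view of the conditional density of $a$, the event

$$\Omega_t=\big\{(1-s_t^2)^{-k/2}>e^{\sqrt\ell}f_t/R_t\big\}$$

satisfies $\mathbb Q(\Omega_t\mid\mathcal F_t)\le2N^{1/2}e^{-\sqrt\ell}$. Define

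$$J_t'=J_t+\int_0^t|u_r||m_r|\mathbf 1_{\Omega_r}\,dr.$$

Since $m_t$ is $\mathcal F_t$-measurable and $N=o(\ell^2)$, the Cauchy–Schwarz inequality gives

$$\mathrm E_{\mathbb Q}(J_1'-J_1)\le2\ell\,\big(2N^{1/2}e^{-\sqrt\ell}\big)^{1/2}\to0.$$

*A differential inequality.* Outside $\Omega_t$, completing the square and using (A.2) gives

$$|au_t^\top-m_t|^2\ge(1-s_t^2)|u_t|^2\ge e^{-2(J_t+D)/k}|u_t|^2.$$

On $\Omega_t$, use instead $|au_t^\top-m_t|^2\ge|u_t|^2-2|u_t||m_t|$. In both cases,

$$dJ_t'\ge e^{-2(J_t'+D)/k}\,dT_t.$$

Integrating along each path yields

$$J_1'\ge\frac k2\log\Big(1+\frac{2T_1}ke^{-2D/k}\Big)\ge\frac k2\log\Big(1+\frac{2T_1}k\Big)-\frac{2DT_1}k.$$

By (A.2), therefore,

$$\log R\le g_k(T_1)+M_1'+2DT_1/k+(J_1'-J_1).$$

The last three terms are $o_P(\ell^2/N)$. Since $g_k'(t)=2t/(k+2t)$, one also has $g_k(T_1)=\{1+o_P(1)\}g_N(\ell)$. □

## Appendix B. Proof of Theorem 1

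By Condition II, the real line can be partitioned into $k$ intervals, each of probability $1/k$ for $\phi(X_0)$. If $r=|\langle a,b\rangle|<1$, then (F2) gives

$$\Pr[\phi\{X(a)\}=\phi\{X(b)\}]\le k^{1-2/(1+r)},$$

which tends to zero as $k\to\infty$. By Fubini's theorem, the law of $\phi\{X(a)\}$ under $\sigma$ is almost surely atomless.

Let $O$ be an independent Haar orthogonal matrix of order $N+1$, with first row $a$. Then $OX$ has the same law as $X$, and

$$p_N(OX)=\sigma\big[b:\ \phi\{X(b)\}\ge\phi\{X(a)\}\big].\tag{B.1}$$

Given $X$, this variable is uniform. Hence $p_N(X)$ is uniform.

For continuous $\phi$, dominated convergence shows that $p_N$ is continuous at every $x$ such that $\sigma[\phi\{x(a)\}=\phi(x_0)]=0$. The continuous mapping theorem proves (a). It also proves (b), because the law of $X^\mu$ is equivalent to that of $X$ when $\mu\in H$.

For (c), put $S^2=\sum_{k\ge1}\phi(x_k)^2$ and $|a_0|=\cos\omega$, with $0\le\omega\le\pi/2$. Then

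$$\phi\{x(a)\}\le\phi(x_0)\cos\omega+S\sin\omega.$$

The inequality in (1) thus forces $\tan(\omega/2)\le S/\phi(x_0)$. This confines $a$ to two caps of angular radius at most $2S/\phi(x_0)$, which gives the bound. □

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Put $\ell=\log(N/\alpha)$. One may assume that $\ell^2\le N$. Let $t$ be the quantile of order $1-\alpha$ of $\phi(X_0)$, so that $p_\infty(X^\mu)\le\alpha$ if and only if $\phi(X_0+\mu)\ge t$. Let $t'$ be the larger of $t$ and the quantile of order $e^{-\ell}$ of $\phi(X_0+\mu)$. Then

$$\Pr\{t\le\phi(X_0+\mu)<t'\}\le e^{-\ell}\le\Pr\{\phi(X_0+\mu)\le t'\}.\tag{C.1}$$

Define

$$B_s=\{y:\ \phi(y+s\mu)\ge t'\},\qquad Y=\sigma\{a:\ X(a)\in B_{a_0}\}.$$

If $\phi(X_0+\mu)\ge t'$, then $p_N(X^\mu)\le Y$.

For $0\le s<1$, convexity shows that the complement of $B_s$ contains

$$(1-s)\{y:\phi(y)<t\}+s\{y:\phi(y+\mu)\le t'\}.$$

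Evenness gives $B_{-s}=-B_s$. Also $z\le\bar\Phi^{-1}(e^{-\ell})\le(2\ell)^{1/2}$. By (F3) and (C.1), it follows that for $|s|<1$,

$$\gamma(B_s)\le\bar\Phi\{z-2|s|(2\ell)^{1/2}\}\le\alpha e^{K\ell|s|}.\tag{C.2}$$

Since $e^x\le1+xe^x$, the Cauchy–Schwarz inequality and (A.1) give $\mathrm EY\le\alpha(1+K\ell N^{-1/2})$.

For independent directions $a,b$ and $\rho=\langle a,b\rangle$, (F2) gives

$$\operatorname{var}Y=\mathrm E\sum_{j\ge1}\rho^j\langle I_j(B_{a_0}),I_j(B_{b_0})\rangle.$$

Lemma 1 applies with the bound (C.2). Since $\mathrm E(\rho\mid a_0,b_0)=a_0b_0$, the term $j=1$ is at most

$$\big(\mathrm E\{|a_0|\,\|I_1(B_{a_0})\|\}\big)^2\lesssim\alpha^2\ell/N.$$

By symmetry in $a$ and $b$, the remaining terms sum to at most

$$\mathrm E\sum_{j\ge2}|\rho|^j\|I_j(B_{a_0})\|^2\lesssim\alpha^2\,\mathrm E\big\{\ell^2\rho^2e^{2\ell|\rho|+2K\ell|a_0|}\big\}\lesssim\alpha^2\ell^2/N.$$

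The last step uses Hölder's inequality and (A.1). Thus $\mathrm E(Y-\alpha)_+^2\lesssim\alpha^2\ell^2/N$. Markov's inequality and (C.1) complete the proof. □

**Proof of Corollary 1.** Let $s^2=\operatorname{var}\phi(X_0)$, and let $q(y)$ be the quantile of order $\Phi(y)$ of $\phi(X_0)$. The tail bound in (F2) gives $|q(y)-\mathrm E\phi(X_0)|\lesssim s(1+y^2)$. By (F3), $q$ is convex. Its slope at $y\ge0$ is therefore at most

$$\{q(2y+1)-q(y)\}/(y+1)\lesssim s(1+y).$$

Let $\varepsilon\in(0,1]$, $\alpha'=\alpha/(1+\varepsilon)$ and $z'=\bar\Phi^{-1}(\alpha')$. Then $z'-z\lesssim\varepsilon/(1+z)$, so $q(z')-q(z)\lesssim\varepsilon s$. By orthogonality of the first two chaoses, $\operatorname{var}\phi(X_0+\mu)\ge s^2$. Hence (F4) gives $\beta_\infty(\alpha)-\beta_\infty(\alpha')\lesssim\varepsilon^{1/2}$.

With $v=\log^2(N/\alpha)/N$, Theorem 2 at level $\alpha'$ now yields

$$\beta_\infty(\alpha)-\beta_N(\alpha)\lesssim\varepsilon^{1/2}+v/\varepsilon^2.$$

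Take $\varepsilon=v^{2/5}$ if $v\le1$. Otherwise the claim is trivial. □

## Appendix D. Proof of Theorem 3

Let $\bar\psi(x)=\int\psi(Ox)\,dO$, where $dO$ is the Haar probability measure. By rotation invariance, $\bar\psi$ satisfies the same hypothesis as $\psi$.

Let $\Xi_d$ be the $(N+1)\times d$ matrix with entries $\xi_i(X_k)$. The conditional expectation $\mathrm E\{\bar\psi(X)\mid\Xi_d\}$ has a version that is invariant under $\Xi_d\mapsto O\Xi_d$. It is therefore a function of the maximal invariant $\Xi_d^\top\Xi_d$.

Reweight $\gamma$ by a function of $(\xi_1,\dots,\xi_d)$ so that this vector is centered normal with an arbitrary nonsingular covariance. The result is a centered Gaussian measure equivalent to $\gamma$. The corresponding laws of $X$ form an exponential family with canonical statistic $\Xi_d^\top\Xi_d$ and an open parameter set. By completeness [21, Theorem 4.3.1], $\mathrm E\{\bar\psi(X)\mid\Xi_d\}=\alpha$. Martingale convergence and (F1) then give $\bar\psi(X)=\alpha$ almost surely.

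Finally,

$$\mathrm E\psi(X^\mu)=\mathrm E\int f\{(OX)_0\}\psi(OX)\,dO.$$

Subject to $\int\psi(OX)\,dO=\alpha$, the inner integral is maximized by rejecting on the fraction $\alpha$ of rotations for which $\phi\{(OX)_0\}$ is largest. By (B.1), the rotation test does exactly this. □

## Appendix E. Proof of Theorem 4(a)

Let $\pi$ be matched to $\phi$. Let $Z=\bar\Phi^{-1}(p_\infty)$, viewed as a function on $E$. Under $\gamma$ it is standard normal, and $B_y=\{Z>y\}$ is an upper level set of $\phi$ with measure $\bar\Phi(y)$. The use of Ehrhard's inequality in the next lemma follows Gozlan et al. [9], who credit the idea to R. van Handel.

**Lemma 4.** *There is a convex nondecreasing function $q$ on $\mathbb R$ such that $f=e^{q(Z)}$ almost everywhere. With $w=(e^q)'$ and $f_{\min}=e^{q(-\infty)}$,*

$$\begin{aligned}\beta_N(\alpha)&=f_{\min}\alpha+\int\mathrm E\min\{\alpha,\hat\gamma(B_y)\}\,w(y)\,dy,\\ \beta_\infty(\alpha)&=f_{\min}\alpha+\int\min\{\alpha,\bar\Phi(y)\}\,w(y)\,dy=\int_z^\infty e^q\Phi'.\end{aligned}\tag{E.1}$$

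*Moreover, for $y\ge0$ and every interval $I$ of length $h$,*

$$e^{q(y)}\Phi'(y)\le1,\qquad w(y)\Phi'(y)\le1+y,\qquad\int_Ie^q\Phi'\le2\Phi(h/2)-1.\tag{E.2}$$

**Proof.** The conditional expectation of $f$ given $\xi_1,\dots,\xi_d$ is

$$\int\exp\Big[\sum_{i\le d}\{\xi_i(\mu)\xi_i-\xi_i(\mu)^2/2\}\Big]\pi(d\mu).$$

This is a finite log-convex function of $(\xi_1,\dots,\xi_d)$, and it converges almost surely to $f$. By (F3), the quantile of order $\Phi(y)$ of its logarithm is convex in $y$. The same holds in the limit for the quantile $q(y)$ of $\log f$. Since the prior is matched, $f=e^{q(Z)}$.

By (B.1), $\beta_N(\alpha)$ is the expected integral of $f\{X(a)\}$ over an upper level set of $\phi\{X(a)\}$ of $\sigma$-measure $\alpha$. Upper level sets are nested, and $f=f_{\min}+\int\mathbf 1_{B_y}w(y)\,dy$. This gives the first formula in (E.1). The second is obtained in the same way.

Bounding $q$ below by its tangent at $y$ in the identity $\int e^q\Phi'=1$ gives

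$$e^{q(y)}\Phi'(y)\le\Phi'\{q'(y)-y\}.$$

The first two inequalities in (E.2) follow.

For the third, let $l$ be the affine function that agrees with $q$ at the endpoints of $I$. Then $q\le l$ on $I$ and $q\ge l$ elsewhere. The probability of $I$ under $e^q\Phi'$ is thus at most its probability under the density proportional to $e^l\Phi'$. The latter is normal with variance one. □

**The upper bound.** Put $V=L^2/N$. One may assume that $N\ge16L$, as the bound is otherwise trivial. Change variables to $x=\log\{\alpha/\bar\Phi(y)\}$, and let $R$ be the ratio associated with $B_y$, for which $\ell=L+x$. By (E.1),

$$\beta_\infty(\alpha)-\beta_N(\alpha)=\int G(x)\,\bar\Phi(y)w(y)\,dy,$$

where $G(x)=\mathrm E(R-e^x)_+$ for $x\ge0$ and $G(x)=\mathrm E(e^x-R)_+$ for $x<0$. Always $G\le1$.

For $x\ge0$, use $(R-e^x)_+\le R^2/(4e^x)$ and Lemma 2(a) with $\ell'=L+\min(x,N/16)$. This gives

$$G(x)\le\exp\{4V-\min(x,N/16)/2\}.\tag{E.3}$$

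The measure $\bar\Phi w\,dy$ has mass at most one, and $4V\le N/64$. The range $x\ge N/16$ therefore contributes at most $e^{-N/64}$.

Let $y_0=\bar\Phi^{-1}(2\alpha)>0$, which corresponds to $x=-\log2$. For $y\ge y_0$, (E.2) shows that $\bar\Phi w\,dy$ has density $w\Phi'/\lambda^2\lesssim L^{-1/2}$ with respect to $dx$. For $y\le y_0$, the product $G\bar\Phi=\mathrm E\{\alpha-\hat\gamma(B_y)\}_+$ is nondecreasing in $y$. That range thus contributes at most

$$2\alpha\,G(-\log2)\,e^{q(y_0)}\lesssim L^{-1/2}G(-\log2).$$

It remains to prove that

$$G(-\log2)+\int_{-\log2}^{N/16}G(x)\,dx\lesssim V.\tag{E.4}$$

If $V\ge1$, this follows from (E.3) and $G\le1$.

Suppose that $V<1$, and apply Lemma 2(b). First, $G(-\log2)\le\operatorname{var}R\lesssim V$. Next, for $1\le x\le N/16$, one has $v\le V(1+x)^2$ and $4v\le8+x/2$. Hence

$$G(x)\le\frac{\operatorname{var}R}{4(e^x-1)}\lesssim V(1+x)^2e^{-x/2}.$$

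Finally, for $-\log2\le x\le1$, one has $|e^x-1|\ge|x|/2$ and $v\le4V$. Thus

$$G(x)\le\mathrm E(|U|-|x|/2)_++\mathrm E|U'|\lesssim\min(V^{1/2},V^2|x|^{-3})+V.$$

Both bounds integrate to $O(V)$, which proves (E.4). Therefore

$$\Delta(N,\alpha)\lesssim VL^{-1/2}+e^{-N/64}\lesssim L^{3/2}/N.$$

**The lower bound.** As in Lehmann and Stein [22], compare the alternative with a null distribution of larger variance. For $0<\kappa<1$, the likelihood ratio of $X^\mu$ to $\mathcal N\{0,1/(1-\kappa)\}^{\otimes(N+1)}$ is given by

$$\log\Lambda(x)=\mu x_0-\frac{\mu^2}2-\frac\kappa2\sum_{k=0}^Nx_k^2-\frac{N+1}2\log(1-\kappa).$$

For every test $\psi$ in the definition of $\delta$ and every $\tau>0$,

$$\mathrm E\psi(X^\mu)\le\tau\alpha+\mathrm E\{1-\tau/\Lambda(X^\mu)\}_+.\tag{E.5}$$

Take $\mu=z$, $\tau=e^{z^2/2}$ and $\kappa=\min(z^2/N,1/z)/80$. Put $\eta(t)=(1-e^{-t})_+$. Direct calculation shows that the ideal power is

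$$1/2=\tau\alpha+\mathrm E\eta(zX_0).$$

Since $(z+X_0)^2\ge z^2+2zX_0$, one has $\log\{\Lambda(X^\mu)/\tau\}\le sX_0+Y$, where $s=(1-\kappa)z$ and

$$Y=-\frac\kappa2\Big(z^2+\sum_{k=1}^NX_k^2\Big)-\frac{N+1}2\log(1-\kappa).$$

The variable $Y$ is independent of $X_0$ and has variance $N\kappa^2/2$. Using $z^2>3/2$ and $\kappa\le-\log(1-\kappa)\le\kappa+\kappa^2$, one finds

$$-\kappa z^2/2\le\mathrm EY\le-\kappa z^2/12,\qquad\mathrm EY^2\le\kappa z^3/80.$$

The function $\bar\eta(t)=\mathrm E\eta(sX_0+t)$ has derivative

$$\bar\eta'(t)=s^{-1}\int_0^\infty e^{-r}\Phi'\{(r-t)/s\}\,dr.$$

As $\max(1,z/2)\le s\le z$, it satisfies $\bar\eta'(0)\ge0.15/z$, $|\bar\eta''|\le z^{-2}$ and $\bar\eta(0)\le\mathrm E\eta(zX_0)$. Taylor's formula and (E.5) give

$$\mathrm E\psi(X^\mu)\le\tau\alpha+\mathrm E\bar\eta(Y)\le\frac12-\frac{\kappa z}{80}+\frac{\kappa z}{160}.$$

Hence $\delta(N,\alpha)\ge\kappa z/160\asymp\min(1,L^{3/2}/N)$. □

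## Appendix F. Proofs of Proposition 1 and Theorem 4(b)

**Proof of Proposition 1.** For a set $B$ of positive measure, rotation invariance gives

$$r(B):=\Pr\{\hat\gamma(B)>\alpha\mid X_0\in B\}=\mathrm E[R\,\mathbf 1\{\log R>\ell-L\}].$$

The main step is to show that $r(B)\to0$, uniformly over all $\gamma$ and all $B$ with $\gamma(B)\le\alpha'$.

Suppose first that $\alpha'/2\le\gamma(B)\le\alpha'$. Then $\ell\asymp L$, and both $L^*-L$ and $g_N(\ell)$ are of order $L^2/N$. By the definition of $L^*$,

$$\ell-L-g_N(\ell)=\frac N2\log\frac{N+2\ell}{N+2L^*}\ge\frac{\ell-L^*}{1+2\ell/N}\ge\varepsilon'g_N(\ell)$$

for some fixed $\varepsilon'>0$. Lemma 3 gives $r(B)\to0$. The convergence is uniform, since that lemma allows arbitrary sequences.

If $B$ is smaller, work on the product space $(E^j,\gamma^{\otimes j})$, and let $B'$ be the event that some coordinate lies in $B$. Choose $j$ so that $B'$ has measure in $[\alpha'/2,\alpha']$. Decompose the event $\{X_0\in B'\}$ according to the first coordinate that lies in $B$. The coordinates are independent, and $\hat\gamma(B')$ is at least the value of $\hat\gamma(B)$ computed in any one of them. Hence $r(B)\le r(B')$, and the claim follows.

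Consequently, $\mathrm E\min\{\alpha,\hat\gamma(B)\}\ge\{1-o(1)\}\gamma(B)$ whenever $\gamma(B)\le\alpha'$. Since the sets $B_y$ are nested,

$$\mathrm E\min\{\alpha,\hat\gamma(B_y)\}\ge\{1-o(1)\}\min\{\alpha',\bar\Phi(y)\},$$

uniformly in $y$. Substitution in (E.1) concludes the proof. □

**Proof of Theorem 4(b).** It suffices to consider sequences along which $z^3/(4N)\to h\in[0,\infty]$. The case $h=0$ follows from part (a).

Let $0<h<\infty$. Then $L^*-L=\{h+o(1)\}z$. The level $\alpha'$ of Proposition 1 therefore satisfies

$$\bar\Phi^{-1}(\alpha')=z+(1+\varepsilon)h+o(1).$$

That proposition and Lemma 4 give $\limsup\Delta\le2\Phi\{(1+\varepsilon)h/2\}-1$, for every $\varepsilon>0$.

For the lower bound, apply (E.5) with $\mu=z+h/2$, $\kappa=z^2/N$ and $\tau=1/(\alpha L)$. Here $\kappa N^{1/2}=o(z)$, $N\kappa^3=O(1)$ and $\log\tau=z^2/2+O(\log z)$. Expanding $\log(1-\kappa)$ gives

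$$\log\frac{\Lambda(X^\mu)}\tau=\frac{\mu^2-z^2}2+\mu X_0-\frac{\kappa\mu^2}2+\frac{N\kappa^2}4+o_P(z)=z\{X_0-h/2+o_P(1)\}.$$

Since $\tau\alpha\to0$, every valid test has power at most $\Phi(-h/2)+o(1)$. The ideal power is $\Phi(h/2)$. Thus $\liminf\delta\ge2\Phi(h/2)-1$, and $\delta\le\Delta$ settles this case.

Finally, $\delta$ is nonincreasing in $N$, because replicates may be ignored. If $h=\infty$, comparison with every finite $h$ gives $\delta\to1$, and hence $\Delta\to1$. □

## Appendix G. Proof of Proposition 2

Let $h_n\to h$ and draw the sample at $\theta_0+n^{-1/2}h_n$. By Le Cam's third lemma and the two covariance identities, the normalized errors of $A_n$ and $\theta_n$, centered at $\theta_0$, converge to $(\mathbb A+\dot Ah,\Theta+h)$. Hence $\mathbb G_n\rightsquigarrow\mathbb A-\dot A\Theta$, whatever $h$ may be.

In the two-level case, apply the same argument conditionally to the auxiliary sample. Its normalized estimate converges jointly with the above to $\check{\mathbb A}+\dot A(\Theta+h)$, where $\check{\mathbb A}$ is an independent centered Gaussian process. The limit of $\mathbb G_n$ is then $\mathbb A-\check{\mathbb A}-\dot A\Theta$, which is again free of $h$.

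In either case, call the limit law $\gamma$. The bounded Lipschitz distance between $\gamma$ and the law of $\mathbb G_n$ at $\theta_0+n^{-1/2}h$ tends to zero uniformly on bounded sets of $h$. The sequence $n^{1/2}(\theta_n-\theta_0)$ is tight, both under $H_0$ and under contiguous alternatives. The conditional law of a replicate therefore converges to $\gamma$ in probability.

The replicates are conditionally independent, so their joint limit is $\gamma^{\otimes N}$, independently of the limit of $\mathbb G_n$. Under $H_0$, the latter has law $\gamma$. Under the stated alternatives, the third lemma shifts it by its covariance with the limiting log-likelihood ratio, which is an element of $H$. □
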